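\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Long-Horizon Switching Boundaries for Scalar Diffusions\\ with Finite Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the long-horizon geometry of the optimal feedback for a scalar
diffusion controlled by finitely many time-independent, nondegenerate
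drift--variance pairs. The terminal cost is any $C^2$ function whose second
derivative lies between two positive constants. Without a further shape
condition, the feedback becomes an ordered threshold policy once the time to
go $\tau$ is large. Every threshold equals $c\tau+\gamma\tau^{1/3}+O(1)$, where
$c$ and $\gamma$ are computed from the actions alone. The convex hull of the
actions in the drift--variance plane decides which actions are used. A second
hull, in the drift--volatility plane, decides how large their regions become:
the width of a bounded region grows linearly, grows like $\tau^{1/3}$, or
converges to an explicit integral. When at least two drifts are available, we
also find the decay of the smallest second derivative of the value function,
up to constant factors.
\end{abstract}

\section{Introduction}
We consider a controller who steers a scalar diffusion by choosing, at each
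instant, one of finitely many pairs of drift $-\beta_i$ and variance
$a_i=\sigma_i^2$. The objective is a uniformly convex terminal cost $G$.
Miao \cite{Miao} proved that if $G'/G''$ increases at a rate bounded above and
below, then the optimal actions are the vertices of the lower convex hull of
the points $(\beta_i,a_i/2)$, used on consecutive state intervals. For
time-independent actions, the same vertices are thus used at every horizon.
We ask where their intervals go, and how wide they become, as the horizon
grows.

The answer is governed by the points $(\beta_i,\sigma_i)$. This is unexpected,
since rapid switching averages variances and does not average volatilities, a
distinction stressed in \cite[Section~5.2]{Miao}. Four actions already display
all the possibilities. Let $(\beta,\sigma)$ be $(\pm1,1)$ or $(\pm b,2)$, with
$b>1$. At time to go $\tau$, the action $(1,1)$ is optimal on an interval of
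length
\begin{equation}\label{eq:intro}
 \begin{cases}
 (2-b)\tau+O(1),&1<b<2,\\[2pt]
 (3\pi^2\tau)^{1/3}+O(1),&b=2,\\[2pt]
 \displaystyle\int_0^{3/(2b-2)}\frac{dr}{1-2r+b^2r^2/4}+o(1),&b>2.
 \end{cases}
\end{equation}
The middle case describes long or short positions of one or two lots in a
single asset.

Several lines of work are related. McNamara \cite{McNamara83,McNamara84}
studied finite-horizon control of the variance, and control by two
drift--variance pairs; there straight switching lines are optimal for special
terminal rewards. Long-time results for Bellman equations include ergodic
limits \cite{CFP} and self-similar limits for equations without drift
\cite{AT}. Neither locates boundaries that leave every compact set. Travelling
waves for the ratio of the first two derivatives of a value function were
constructed in \cite{IS}.

The closest analogy is with viscous conservation laws. In the variable
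$\log|v_x|$, the ratio $v_x/v_{xx}$ solves such a law
\cite[Appendix~C]{Miao}. For bounded step-like data, solutions approach a
train of travelling waves and rarefactions given by an envelope of the flux
\cite{IO,Weinberger,Gasnikov09}. Henkin and Shananin \cite{HS} found
logarithmic shifts of these waves, and the separation of successive waves is
studied in \cite{Gasnikov12}. Our linear speeds are the ones that this theory
suggests. The theory does not apply directly: the ratio is unbounded, the flux
has corners and a pole, and the two signs of $v_x$ are coupled. To our
knowledge, it also does not contain the cube-root law obtained here for
several waves with a common speed.

We make three contributions, all for time-independent actions with positive
variances. First, the shape condition on $G$ is unnecessary at long horizons.
If $0<m\le G''\le M$, the optimal regions are eventually ordered intervals.

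Second, we locate every threshold up to a bounded error
(Theorem~\ref{thm:main}). The speeds are the corners of an explicit piecewise
affine function, the coefficients of $\tau^{1/3}$ come from a strictly convex
finite-dimensional problem, and there is no logarithmic term. This gives the
three regimes of \eqref{eq:intro} for an arbitrary finite action set.

Third, we find the sharp horizon dependence of the lower bound for $v_{xx}$ in
\cite[Proposition~3.1]{Miao}. If the drifts are not all equal, then
(Theorem~\ref{thm:curvature})
\[
 \inf_xv_{xx}(\tau,x)\asymp
 \tau^{-3/2}\exp\bigl(-\tfrac12\theta_*^2\tau-H\tau^{1/3}\bigr),
 \qquad \theta_*=\max_{i,j}\frac{\beta_i-\beta_j}{\sigma_i+\sigma_j},
\]
where $H\ge0$ comes from the same convex problem.

The proof borrows several ideas. Taking a monotone unknown as the independent
variable is the Crocco transformation of boundary-layer theory \cite{OS}. The
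scale $\tau^{1/3}$ is that of Brownian motion confined to a slowly moving
strip \cite{Kesten,Roberts}. Barriers built from the Dirichlet heat kernel,
followed by a sliding argument for entire solutions, come from the study of
reaction--diffusion fronts \cite{BH,HNRR}.

Section~\ref{sec:model} sets up the problem and defines the constants.
Section~\ref{sec:ratio} treats costs that satisfy the shape condition, and
Section~\ref{sec:main} proves the main theorems for general costs.
Section~\ref{sec:examples} gives examples. The longer analytical arguments
occupy the appendices.

\section{Formulation, HJB equation, and the two hulls}\label{sec:model}
Let
\[
 X_s=x-\int_0^s\beta_{I_t}\,dt+\int_0^s\sigma_{I_t}\,dB_t,
 \qquad v(\tau,x)=\inf\mathbb E\,G(X_\tau).
\]
Here $B$ is a Brownian motion, and the infimum is over weak systems with a
progressively measurable action process $I$.

\begin{assumption}\label{ass:main}
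The action set is finite. The numbers $\beta_i$ and $a_i=\sigma_i^2$, with
$\sigma_i>0$, do not depend on time, and the $\beta_i$ are not all equal. The
cost satisfies $G\in C^2(\R)$ and $0<m\le G''\le M<\infty$.
\end{assumption}

This assumption is in force throughout. We write $g\asymp h$ if $g/h$ lies
between two positive constants. Constants may depend on $G$ and on the
actions.

\subsection{The equation and the drift--variance hull}
The value is the unique viscosity solution of quadratic growth of
\begin{equation}\label{eq:hjb}
 v_\tau=\cF(v_x,v_{xx}),\qquad
 \cF(p,q)=\min_i\Bigl\{\frac{a_i}2q-\beta_ip\Bigr\},\qquad v(0,\cdot)=G,
\end{equation}
and it is $C^{1,2}$ for $\tau>0$ \cite{FS,Wang}. An action is called optimal
at $(\tau,x)$ if it attains this minimum. Using one control at two initial
states gives $|v_x-G'|\le C(\tau+\sqrt\tau)$. The function $p=v_x$ is a weak
solution of
\begin{equation}\label{eq:p}
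 p_\tau=\partial_x\cF(p,p_x).
\end{equation}
This equation is invariant under translations and positive multiples. A
difference $u$ of two solutions satisfies $u_\tau=(A_1u_x+A_0u)_x$, with
bounded measurable coefficients and $\inf A_1>0$. For such coefficients we use
three standard facts.
\begin{itemize}
\item[(L1)] Weak solutions of $u_\tau=(A_1u_x+A_0u)_x$ satisfy interior
Caccioppoli and H\"older estimates. Nonnegative ones satisfy Harnack's
inequality. On bounded time intervals, subsolutions of polynomial growth with
nonpositive initial data stay nonpositive, and the fundamental solution has
two-sided Gaussian bounds \cite{Aronson}.
\item[(L2)] If $u\in C^{1,2}$ and $u_\tau=A_1u_{xx}+A_0u_x$, then an interior
H\"older norm of $u_x$ is bounded by $C\sup|u|$ \cite{Kruzhkov}.
\item[(L3)] On a bounded rectangle, $\partial_\tau-A_1\partial_{xx}$ obeys the
maximum principle for functions with $u_\tau,u_{xx}\in L^\infty$
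\cite[Chapter~VII]{Lieberman}.
\end{itemize}
As in \cite[Proposition~3.1]{Miao}, the Gaussian bounds applied to
$p(\tau,x+h)-p(\tau,x)$ give
\begin{equation}\label{eq:convex}
 C_T^{-1}\le v_{xx}\le C_T\qquad\text{for }0<\tau\le T.
\end{equation}
Hence the optimal actions minimize $a_i/2-\beta_iR$, where $R=v_x/v_{xx}$.
Following \cite{Miao}, we keep only the vertices of the lower convex hull of
the points $(\beta_i,a_i/2)$, which does not change $v$. Label them so that
$\beta_1<\dots<\beta_K$, where $K\ge2$, and put
\[
 f(r)=\min_i\Bigl\{\frac{a_i}2-\beta_ir\Bigr\},\qquad
 \kappa_k=\frac{a_{k+1}-a_k}{2(\beta_{k+1}-\beta_k)}\quad(1\le k<K).
\]
With $\kappa_0=-\infty$ and $\kappa_K=\infty$, action $k$ is the unique
minimizer exactly on $(\kappa_{k-1},\kappa_k)$. On this interval set
$\alpha(r)=a_k/2$ and $\beta(r)=\beta_k$. Thus $f=\alpha-\beta r$ and
$f'=-\beta$.

\subsection{The drift--volatility hull}
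For $c\in(\beta_1,\beta_K)$ define
\begin{equation}\label{eq:theta}
 \theta(c)=\min\Bigl\{\max_i\frac{c-\beta_i}{\sigma_i},\
 \max_i\frac{\beta_i-c}{\sigma_i}\Bigr\},\qquad \mu(c)=\frac{\theta(c)^2}2.
\end{equation}
The first maximum increases from zero and the second decreases to zero. They
cross at one point $c_*$, with common value
$\theta_*=\max_{i,j}(\beta_i-\beta_j)/(\sigma_i+\sigma_j)$. Let $\cA(c)$ be
the set of actions attaining the first maximum if $c<c_*$, the second if
$c>c_*$, and either one if $c=c_*$. These are the points $(\beta_i,\sigma_i)$
touched by the steeper of the two supporting rays drawn from $(c,0)$.

The \emph{nodes} of $c$ are the numbers
\[
 \frac{a_i}{\beta_i-c}=\pm\frac{\sigma_i}{\theta(c)},\qquad i\in\cA(c),
\]
and $J(c)$ is their convex hull. We call $c$ a \emph{corner} if it has at
least two nodes, and $J(c)$ is then a \emph{corner interval}. The corners are
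the finitely many points where $\theta$ is not differentiable. They include
$c_*$, and $0\in J(c_*)$. Put
\[
 Q_c(r)=\mu(c)r^2+cr+f(r).
\]

\begin{lemma}[Geometry of the nodes]\label{lem:geometry}
The sets $J(c)$ partition $\R$ in increasing order. On $J(c)$, the function
$Q_c$ is nonnegative and vanishes exactly at the nodes. The node $\bar r$ of
an action $i\in\cA(c)$ lies in $(\kappa_{i-1},\kappa_i)$, and near it
\begin{equation}\label{eq:node}
 Q_c(r)=\mu(c)(r-\bar r)^2,\qquad \alpha(r)=\mu(c)\bar r^2.
\end{equation}
\end{lemma}
\begin{proof}
Between corners, the single node is continuous and increasing in $c$. It tends
to $-\infty$ at $\beta_1$ and to $+\infty$ at $\beta_K$. The lines in
\eqref{eq:theta} have slopes $\pm1/\sigma_i$, so at a corner the left and
right limits of the node are the left and right ends of $J(c)$. This proves
the first claim. Next,
\[
 Q_c(r)=\min_i\Bigl\{\tfrac12\bigl(\theta(c)|r|-\sigma_i\bigr)^2
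 +\bigl(\theta(c)\sigma_i|r|-(\beta_i-c)r\bigr)\Bigr\}.
\]
For $r\in J(c)$ both terms are nonnegative. Both vanish exactly when
$i\in\cA(c)$ and $r$ is its node. Then $r$ and $c$ determine $\sigma_i$ and
$\beta_i$, so $i$ is the unique minimizer, and \eqref{eq:node} follows.
\end{proof}

Let $c(r)$ be the continuous nondecreasing function with $r\in J(c(r))$, and
set
\begin{equation}\label{eq:Einf}
 E_\infty(r)=c(r)+\mu(c(r))\,r,\qquad
 Q_\infty(r)=rE_\infty(r)+f(r)=Q_{c(r)}(r).
\end{equation}
The function $E_\infty$ is affine on each corner interval. Elsewhere
$Q_\infty=0$, so $E_\infty=\beta-\alpha/r$. By \eqref{eq:node},
$E_\infty'=\mu(c(r))$ everywhere. In particular $E_\infty$ is bounded and
$C^1$, $E_\infty'\in L^2(\R)$, and $Q_\infty$ is Lipschitz with compact
support. The components of $\{Q_\infty>0\}$ are the open intervals between
consecutive nodes of a corner. Each of $0,\kappa_1,\dots,\kappa_{K-1}$ lies in
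such a component.

Let $c$ be a corner with nodes $r_0<\dots<r_n$. Define $w_c$ as the minimizer
of
\begin{equation}\label{eq:energy}
 \frac12\int_{r_0}^{r_n}w'(r)^2\,dr
 -\pi\sqrt6\,\theta(c)\sum_{j=1}^{n-1}\sqrt{r_jw(r_j)}
\end{equation}
over $w\in H^1_0(r_0,r_n)$ with $r_jw(r_j)\ge0$. The functional is coercive
and strictly convex. Since the square root has infinite slope at zero,
$r_jw_c(r_j)>0$ for $0<j<n$. Thus $w_c$ is piecewise affine, and
\begin{equation}\label{eq:EL}
 -w_c''=\sum_{j=1}^{n-1}\nu_j\delta_{r_j},\qquad
 \nu_j=\frac{\pi\sqrt{3\mu(c)}\,r_j}{\sqrt{r_jw_c(r_j)}}.
\end{equation}
If $c$ has only two nodes, then $w_c=0$. Finally, for $1\le k<K$, define
\begin{equation}\label{eq:constants}
 c_k=c(\kappa_k),\qquad
 \gamma_k=w_{c_k}(\kappa_k)-\kappa_kw_{c_k}'(\kappa_k),\qquad
 H=w_{c_*}'(0).
\end{equation}
The signs of $w_{c_*}$ at the two nodes adjacent to $0$ show that $H\ge0$,
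with equality exactly when $\cA(c_*)$ has two elements.

\section{The ratio as a coordinate and the location of its level sets}
\label{sec:ratio}
Call $G$ \emph{ordered} if $G\in C^3$ and the derivative of $R_G=G'/G''$ lies
between two positive constants. This is the shape condition of \cite{Miao}.
In this section $G$ is ordered. Let $x_0=R_G^{-1}$, and put
\[
 E_0=\beta-\alpha\,\frac{G'''}{G''}\circ x_0,\qquad
 P_0=rE_0+f=\alpha\,R_G'\circ x_0.
\]
Then $P_0\asymp1$. The function $E_0$ is locally bounded and equals
$\beta+(P_0-\alpha)/r$, so it is bounded.

Our unknown is the speed $-v_{x\tau}/v_{xx}$ of a level set of $v_x$, regarded
as a function of $r=R$. In this coordinate the action junctions stay at the
fixed points $\kappa_k$.

\begin{proposition}[Equation in the ratio coordinate]\label{prop:crocco}
Let $G$ be ordered. There is a bounded function $E$ on $(0,\infty)\times\R$,
with $E,E_r$ continuous and $E_\tau,E_{rr}\in L^2_{\rm loc}$, such that
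$P=rE+f$ satisfies
\begin{equation}\label{eq:E}
 \alpha E_\tau=P^2E_{rr},\qquad \frac1{C(1+\tau)}\le P\le Ce^{C\tau}.
\end{equation}
The function $V(\tau,r)=\int_0^\tau E(t,r)\,dt$ satisfies
\begin{equation}\label{eq:V}
 V_{rr}=\frac{\alpha(E-E_0)}{PP_0}
 =\frac\alpha r\Bigl(\frac1{P_0}-\frac1P\Bigr).
\end{equation}
The map $R(\tau,\cdot)$ is an increasing bijection of $\R$. Its inverse
$x(\tau,r)$, and the derivatives of $v$ at $(\tau,x(\tau,r))$, are
\begin{equation}\label{eq:rep}
 x=x_0+V-rV_r,\qquad v_{xx}=G''(x_0)e^{-V_r},\qquad v_{x\tau}=-Ev_{xx}.
\end{equation}
Moreover, with $C$ independent of $\tau$,
\begin{equation}\label{eq:loglip}
 |v_{x\tau}|+|v_{xxx}|\le Cv_{xx}\quad\text{a.e.}
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:construction}.
\end{proof}

\begin{proposition}[Long-horizon limit]\label{prop:limit}
If $G$ is ordered, then $E(\tau,\cdot)\to E_\infty$ locally uniformly as
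$\tau\to\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\begin{theorem}[Level sets of the ratio]\label{thm:level}
Let $G$ be ordered and let $c$ be a corner. For $\tau\ge1$, uniformly for $r$
in a compact subset of $J(c)$ that contains no node,
\begin{align*}
 x(\tau,r)&=c\tau+\bigl(w_c(r)-rw_c'(r)\bigr)\tau^{1/3}+O(1),\\
 v_{xx}(\tau,x(\tau,r))&\asymp
 \tau^{-3/2}\exp\bigl(-\mu(c)\tau-w_c'(r)\tau^{1/3}\bigr).
\end{align*}
\end{theorem}
\begin{proof}
Appendix~\ref{app:barriers} shows that on such compact sets
\begin{equation}\label{eq:expansion}
 V=(c+\mu(c)r)\tau+w_c(r)\tau^{1/3}+\tfrac32r\log\tau+O(1).
\end{equation}
The explicit terms are affine in $r$ between nodes. Also $V_{rr}=O(1)$ by
\eqref{eq:V}, because $P\to Q_c>0$. The remainder is therefore bounded
together with its second derivative, and so is its first derivative. Now use
\eqref{eq:rep}. The logarithm cancels in $V-rV_r$.
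\end{proof}

Let $z(\tau)=x(\tau,0)$ be the zero of $v_x$, and put
\[
 \omega(\tau)=\tau^{-3/2}\exp\bigl(-\tfrac12\theta_*^2\tau-H\tau^{1/3}\bigr).
\]
For an ordered cost and each fixed $L$, Theorem~\ref{thm:level} and
\eqref{eq:loglip} give, for $\tau\ge1$,
\begin{equation}\label{eq:centre}
 z(\tau)=c_*\tau+w_{c_*}(0)\tau^{1/3}+O(1),\qquad
 v_{xx}\asymp\omega(\tau)\ \text{ on }|x-z(\tau)|\le L.
\end{equation}

\section{Eventual ordering and the long-horizon feedback}\label{sec:main}
We return to a general $G$, with $p=v_x$. A \emph{wave} with parameters
$(c,\mu)$ is a solution $e^{-\mu\tau}\phi(x-c\tau)$ of \eqref{eq:p} such that
$\phi'>0$ and the ratio $\phi/\phi'$ is bounded. We show in
Lemma~\ref{lem:compact} that solutions of \eqref{eq:p} are $C^1$ and that,
where $p_x>0$,
\begin{equation}\label{eq:Rx}
 \alpha(R)R_x=f(R)-R\,p_\tau/p_x\quad\text{for a.e. }x.
\end{equation}
For a wave this is the autonomous equation $\alpha(R)R_x=\mu R^2+cR+f(R)$. It
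is locally Lipschitz in the unknown $\int_0^R\alpha$, so its solutions are
constant or strictly monotone.

\begin{proposition}[Local limits]\label{prop:waves}
There are an ordered cost $G^1$, with associated functions $p^1,R^1,z^1$, and
a constant $L\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] $p\asymp p^1$ on $\{|x-z^1(\tau)|\ge L\}$.
\item[(b)] Suppose $\tau_n\to\infty$ and
$R^1(\tau_n,x_n)\to r\in[-\infty,\infty]$. Along a subsequence,
\[
 \frac{p(\tau_n+\cdot,\,x_n+\cdot)}{(|p^1|+p^1_x)(\tau_n,x_n)}
 \longrightarrow\bar p\qquad\text{in }C^1_{\rm loc}(\R^2).
\]
If $r=\pm\infty$, then $\bar p$ is a nonzero constant. Otherwise $\bar p$ is a
wave with parameters $(c(r),\mu(c(r)))$. Its ratio is identically $r$ if
$Q_\infty(r)=0$. If $Q_\infty(r)>0$, its ratio is an increasing bijection onto
the component of $\{Q_\infty>0\}$ containing $r$.
\end{enumerate}
\end{proposition}
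\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\begin{theorem}[Long-horizon feedback]\label{thm:main}
Under Assumption~\ref{ass:main} there is $\tau_0$ such that, for
$\tau\ge\tau_0$, the equation $R(\tau,x)=\kappa_k$ has exactly one solution
$s_k(\tau)$ for each $1\le k<K$. These points increase with $k$. With
$s_0=-\infty$ and $s_K=\infty$, action $k$ is the unique optimal action on
$(s_{k-1},s_k)$. Moreover,
\begin{equation}\label{eq:main}
 s_k(\tau)=c_k\tau+\gamma_k\tau^{1/3}+O(1)\qquad\text{as }\tau\to\infty.
\end{equation}
For $1<k<K$, let $\ell_k=s_k-s_{k-1}$ and $\mathcal C_k=\{c:k\in\cA(c)\}$.
\begin{enumerate}
\item[(i)] If $\mathcal C_k$ has more than one point, then
$\ell_k(\tau)/\tau\to c_k-c_{k-1}>0$.
\item[(ii)] If $\mathcal C_k=\{c\}$, then the node of $k$ is an interior node
$r_j$ of $J(c)$, and $\ell_k(\tau)=r_j\nu_j\tau^{1/3}+O(1)$ with $r_j\nu_j>0$.
\item[(iii)] If $\mathcal C_k$ is empty, then $c_{k-1}=c_k=:c$ and
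\[
 \lim_{\tau\to\infty}\ell_k(\tau)=\int_{\kappa_{k-1}}^{\kappa_k}
 \frac{a_k\,dr}{\theta(c)^2r^2-2(\beta_k-c)r+a_k}\in(0,\infty).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:convex}, $R(\tau,x)\to\pm\infty$ as $x\to\pm\infty$, so each
level $\kappa_k$ is attained. Suppose that $\tau_n\to\infty$ and
$R(\tau_n,x_n)=\kappa_k$. Pass to a subsequence as in
Proposition~\ref{prop:waves}(b). Since $\bar p=\kappa_k\bar p_x$ at the
origin, $\bar p$ is not a nonzero constant. Since $Q_\infty(\kappa_k)>0$, its
ratio is not constant. Hence $r$ and $\kappa_k$ lie in the same component of
$\{Q_\infty>0\}$.

At $(\tau_n,x_n)$, the continuous right side of \eqref{eq:Rx} therefore tends
to $Q_\infty(\kappa_k)>0$. So for large $n$ the function $R(\tau_n,\cdot)$ is
strictly increasing near $x_n$. The sequence was arbitrary. Thus for large
$\tau$ every solution of $R=\kappa_k$ is a strict upward crossing, and there
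is only one. This gives the ordered regions.

The function $w_{c_k}(r)-rw_{c_k}'(r)$ equals $\gamma_k$ on the whole
component. Theorem~\ref{thm:level} for $G^1$ shows that
$x_n-c_k\tau_n-\gamma_k\tau_n^{1/3}$ is bounded along the subsequence. This
proves \eqref{eq:main}.

By Lemma~\ref{lem:geometry}, a node lies in $(\kappa_{k-1},\kappa_k)$ exactly
when it belongs to action $k$. Hence
$(c_{k-1},c_k)\subset\mathcal C_k\subset[c_{k-1},c_k]$, and (i) follows. In
the other two cases $c_{k-1}=c_k=c$. In case (ii), \eqref{eq:EL} gives
$\gamma_k-\gamma_{k-1}=r_j\nu_j$. In case (iii), $\kappa_{k-1}$ and $\kappa_k$
lie in one component. The ratio of every limit wave at $s_k$ crosses these two
levels at distance $\int_{\kappa_{k-1}}^{\kappa_k}\alpha/Q_c\,dr$, and
convergence in $C^1_{\rm loc}$ gives the claim.
\end{proof}

Case (i) holds exactly when $(\beta_k,\sigma_k)$ is a vertex of the lower hull
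in the drift--volatility plane and has a supporting line with absolute slope
greater than $1/\theta_*$. Case (iii) holds exactly when it has no supporting
line with absolute slope at least $1/\theta_*$.

\begin{remark}
The waiting time $\tau_0$ cannot be omitted. If $R_G(x)>\kappa_k>R_G(y)$ for
some $x<y$, then the regions are out of order for all small $\tau$. Indeed,
$v_x-\kappa_kv_{xx}\to G'-\kappa_kG''$ in distributions as $\tau\downarrow0$.
\end{remark}

\begin{theorem}[Sharp loss of convexity]\label{thm:curvature}
Under Assumption~\ref{ass:main}, for $\tau\ge1$,
\[
 \inf_{x\in\R}v_{xx}(\tau,x)\asymp
 \tau^{-3/2}\exp\bigl(-\tfrac12\theta_*^2\tau-H\tau^{1/3}\bigr).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:convex} we may take $\tau\ge\tau_1$, with $\tau_1\ge\tau_0$
large. On $|x-z^1(\tau)|\le L$ the ratio $R^1$ is bounded, so
Proposition~\ref{prop:waves}(b) and \eqref{eq:centre} give
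$p_x\asymp p^1_x\asymp\omega$. This proves the upper bound.

Outside that interval, $|p|\ge\omega/C$ by part (a). On $[s_1,s_{K-1}]$ we
have $|p|\le Cp_x$. Hence $p_x\ge\omega/C$ on all of $[s_1,s_{K-1}]$. In each
of the two outer regions, $p_x$ solves a constant-coefficient parabolic
equation without a zero-order term, and it is bounded on bounded time
intervals. Since $\omega$ decreases, the minimum principle on $[\tau_1,\tau]$
gives $p_x\ge\omega(\tau)/C$ there as well.
\end{proof}

\section{Examples and operational implications}\label{sec:examples}
\subsection{A transition through all three regimes}
For the actions in \eqref{eq:intro} we have $K=4$, $\kappa_2=0$,
$\kappa_3=3/(2b-2)$, and
\[
 \theta(c)=\max\{1-|c|,\,(b-|c|)/2\}.
\]
If $b<2$, the corners are $0$ and $\pm(2-b)$, each with two nodes. If $b>2$,
the only corner is $0$, and the two inner actions belong to no $\cA(c)$. If
$b=2$, the only corner is $0$, with nodes $\pm1,\pm2$. Then $w_0$ is odd,
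$w_0(1)=H$, and \eqref{eq:EL} reads $2H=\pi\sqrt{3/(2H)}$. Hence
$\gamma_2=0$ and $\gamma_3=2H=(3\pi^2)^{1/3}$. This proves \eqref{eq:intro}.

More generally, let $(\beta,\sigma)=(u,|u|)$ with
$u\in\{\pm1,\dots,\pm N\}$. Then $\theta(c)=1-|c|/N$, and every lot size other
than $\pm N$ falls under case (ii). All the intermediate lot sizes are used
within a window of order $\tau^{1/3}$.

\subsection{A four-action benchmark}
In \cite[Section~6.2]{Miao} the retained pairs $(\beta,a)$ are $(1,1.25)$,
$(1.5,2.5)$ and $(2,4.25)$. The thresholds reported there at $\tau=1$ are
$0.476$ apart. Here $\theta_*\approx0.3145$, and the only corner is
$c_*\approx1.3516$. Its two nodes belong to the extreme actions. Both
thresholds therefore equal $c_*\tau+O(1)$, and their distance converges to the
integral in (iii), which is approximately $0.548$. The middle action passes
the drift--variance screen, yet it is used only in a narrow moving band.

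\section{Conclusion}
For time-independent nondegenerate actions and terminal costs with
$0<m\le G''\le M$, the long-horizon policy is an ordered threshold policy.
Each threshold is described, up to a bounded shift, by two numbers that do not
depend on the cost. We have not proved that the bounded shifts converge, and
our compactness argument gives no explicit value for $\tau_0$.

\appendix
\section{The ratio equation: construction and convergence}
\subsection{Proof of Proposition~\ref{prop:crocco}}\label{app:construction}
We construct $E$ first and then identify the value function.

\emph{Step 1: approximation and bounds.}
Let $\alpha^n$ and $E_0^n$ be mollifications at scale $1/n$, and let $\Pi_n$
be the projection onto $[1/n,n]$. Solve
\[
 \alpha^nE^n_\tau=\Pi_n(P^n)^2E^n_{rr},\qquad P^n=rE^n+f,
\]
on $(0,\infty)\times(-n,n)$, with $E^n=E_0^n$ on the parabolic boundary. The
equation is uniformly parabolic with a Lipschitz coefficient, so it has a
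solution that is classical inside and continuous up to the boundary
\cite{Lieberman}. The maximum principle gives $|E^n|\le\|E_0\|_\infty$. Hence
there is $\varrho>0$ such that $P^n\ge f(0)/2>0$ for $|r|\le\varrho$. On the
parabolic boundary, $P^n$ differs by $O(1/n)$ from a mollification of $P_0$,
so $P^n\asymp1$ there for large $n$. We now treat $r>0$; the case $r<0$
follows by reflection.

For $r\ge1$ the diffusion coefficient is at most $Cr^2$. For a large $C$, the
function $\beta_K+Ce^{C\tau}/r$ is thus a supersolution of the linear equation
satisfied by $E^n$, and it dominates $E^n$ on the boundary of that region.
Since $f\le a_K/2-\beta_Kr$, we get $P^n\le Ce^{C\tau}$.

Let $\delta(\tau)=\delta_0/(1+\tau)$ with $\delta_0$ small, and consider times
with $\delta\ge1/n$. Suppose that $P^n$ first reaches $\delta$ at
$(\tau,r)$. This is an interior point with $r>\varrho$. Let $i$ attain $f(r)$.
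Up to time $\tau$, the function $E^n$ lies above $\beta_i+(\delta-a_i/2)/r$,
and it touches this function at $(\tau,r)$. At that point
$E^n_\tau\le\delta'/r$ and $E^n_{rr}\ge-a_i/r^3$, so
$\delta'\ge-C\delta^2/\varrho^2$. This contradicts
$\delta'=-\delta^2/\delta_0$. Thus on each bounded time interval the bounds in
\eqref{eq:E} hold for large $n$, and $\Pi_n$ is inactive.

\emph{Step 2: passage to the limit.}
By (L2), $E^n_r$ is locally uniformly bounded and H\"older continuous for
$\tau>0$. It solves a divergence-form equation, so (L1) bounds $E^n_{rr}$, and
then $E^n_\tau$, in $L^2_{\rm loc}$. A subsequence converges locally uniformly
to a solution of \eqref{eq:E} with the stated regularity. The approximate
equation can be written as
\[
 \partial_\tau\,\frac{\alpha^n(E^n-E^n_0)}{P^n\,(rE^n_0+f)}=E^n_{rr}.
\]
Integrating in time and using dominated convergence gives \eqref{eq:V} in
distributions. On bounded time intervals $V$ is Lipschitz in $\tau$ and
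$V_{rr}$ is bounded. So $V_r$ is bounded and continuous there, up to $\tau=0$.

\emph{Step 3: identification.}
Define $x=x_0+V-rV_r$, $q=G''(x_0)e^{-V_r}$ and $p=rq$. These functions are
locally Lipschitz for $\tau>0$. We have $x_0'=\alpha/P_0$ and
$(\log G''(x_0))'=(\beta-E_0)/P_0$. Using \eqref{eq:V} and
$P=\alpha+r(E-\beta)$, we find
\[
 x_r=\frac\alpha P,\qquad q_r=q\,\frac{\beta-E}P,\qquad
 x_\tau=E-rE_r,\qquad q_\tau=-qE_r.
\]
It follows that $p_r=qx_r$ and $(qf)_r=-qEx_r$. By \eqref{eq:E}, the map
$r\mapsto x$ is bi-Lipschitz. In the variables $(\tau,x)$ we obtain
\[
 p_x=q,\qquad p_\tau=-rqE_r-q(E-rE_r)=-qE=(qf)_x,\qquad
 q_x=q\,\frac{\beta-E}\alpha.
\]
Set $u=G+\int_0^\tau qf\,dt$, the integral being taken at fixed $x$. Then
$u_x=p$, $u_{xx}=q$ and $u_\tau=qf(p/q)=\cF(p,q)$. So $u$ is a classical
solution of \eqref{eq:hjb} with quadratic growth, and $u=v$. This proves
\eqref{eq:rep}. Since $E$ is bounded, \eqref{eq:loglip} follows. \qed

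\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
Let $D=E-E_\infty=(P-Q_\infty)/r$. For $\tau\le T$ we have
$|D|\le C_T/(1+|r|)$. Put
\[
 S=\int_{E_0}^{E}\frac{\alpha\,(u-E_\infty)}{(ru+f)^2}\,du
 =\frac\alpha{r^2}\Bigl(\log\frac P{P_0}+\frac{Q_\infty}P
 -\frac{Q_\infty}{P_0}\Bigr).
\]
The first expression is bounded for $|r|\le\varrho$. With the second one and
\eqref{eq:E}, this gives
\[
 -C\log(2+\tau)\le(1+r^2)S\le C_T\qquad(\tau\le T).
\]
Also $S_\tau=DE_{rr}$. Test this identity with $\zeta(r/N)^2$, where $\zeta$
is a standard cutoff. Since $D$ and $E_\infty'$ are square integrable, Young's
inequality shows that $E_r\in L^2((1,T)\times\R)$. Letting $N\to\infty$ gives
\begin{equation}\label{eq:entropy}
 \int_1^\tau\!\!\int_\R E_rD_r\,dr\,dt
 =\int_\R\bigl(S(1,r)-S(\tau,r)\bigr)\,dr\le C\log(2+\tau).
\end{equation}

Let $e(\tau)=\int(E_r^2-E_\infty'^2)\,dr$. The function $E_r$ is a
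square-integrable solution of $u_\tau=(P^2u_r/\alpha)_r$, so $e$ is
nonincreasing. Since $2E_rD_r=E_r^2-E_\infty'^2+D_r^2$, \eqref{eq:entropy}
gives $(\tau-1)e(\tau)\le C\log(2+\tau)$. On the other hand,
\[
 e=\int D_r^2\,dr-2\int E_\infty''D\,dr\ge\int D_r^2\,dr,
\]
because $E_\infty''D$ vanishes on the corner intervals and equals
$-2\alpha P/r^4$ elsewhere. Thus $D_r\to0$ in $L^2(\R)$. Off the corner
intervals $rD=P>0$, so $D(\tau,\cdot)$ has a zero in a fixed bounded interval.
Hence $D\to0$ locally uniformly. \qed

\section{Barriers with an integrable error}\label{app:barriers}
We prove \eqref{eq:expansion}. Fix a corner $c$ with nodes $r_0<\dots<r_n$,
and write $\mu,J,w,Q$ for $\mu(c),J(c),w_c,Q_c$. Let
\[
 N_j=[r_j-\eta,r_j+\eta],\qquad J^+=[r_0-\eta,r_n+\eta].
\]
Choose $\eta$ so small that the $N_j$ are disjoint and avoid $0$, that
\eqref{eq:node} holds on them, that $rw(r)>0$ on $N_j$ for $0<j<n$, and that
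$J^+$ meets no other corner interval. On $N_j$ we write $y=r-r_j$.

Put $W=V-(c+\mu r)\tau$. Then $P=Q+rW_\tau$, and \eqref{eq:V} becomes
\begin{equation}\label{eq:W}
 W_{rr}=\cB(r,W_\tau),\qquad
 \cB(r,Z)=\frac\alpha r\Bigl(\frac1{P_0}-\frac1{Q+rZ}\Bigr).
\end{equation}
As in \eqref{eq:V}, there is no singularity at $r=0$. Note that
$\cB_Z=\alpha/(Q+rZ)^2$.

\subsection{An exact solution at the end nodes}
Let $j\in\{0,n\}$ and $a=2\mu r_j^2$, so that $\alpha=a/2$ on $N_j$. Define
$\xi(\tau,r)$ on $N_j$ as the root of
\begin{equation}\label{eq:xi}
 \frac1\xi-\frac\xi{a\tau}=\frac1r-\frac1{r_j}
\end{equation}
that is negative if $j=0$ and positive if $j=n$. Set
\[
 Z^*=\frac{3r}{2\tau}-\frac{r\xi^2}{2a\tau^2},\qquad
 P^*=Q+rZ^*=\frac{r^2}2\Bigl(\frac a{\xi^2}+\frac1\tau\Bigr).
\]
The last equality uses $Q=\alpha r^2(1/r-1/r_j)^2$. These formulas are the
transform of the Dirichlet heat profile
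$\xi\tau^{-3/2}e^{-\xi^2/(2a\tau)}$. Differentiating \eqref{eq:xi} gives
\[
 \xi_r=\frac\alpha{P^*},\qquad
 \xi_\tau=\frac{r^2\xi\xi_r}{a\tau^2}=Z^*-rZ^*_r.
\]
Equality of the mixed derivatives of $\xi$ yields
\begin{equation}\label{eq:exact}
 Z^*_{rr}=\alpha Z^*_\tau/(P^*)^2=\partial_\tau\cB(r,Z^*).
\end{equation}
We have $|\xi_\tau|\le|\xi|/\tau$. Also $\xi^2\le a\tau$ on $N_j\cap J$ and
$\xi^2\ge a\tau$ on $N_j\setminus J$. Consequently
$Z^*(\tau,r_j)=r_j/\tau$, and
\begin{equation}\label{eq:edge}
 \begin{aligned}
 &P^*\asymp y^2+\tau^{-1},\quad |Z^*_\tau|\le C\tau^{-2}
 &&\text{on }N_j\cap J,\\
 &P^*\asymp\tau^{-1}&&\text{on }N_j\setminus J.
 \end{aligned}
\end{equation}
On compact subsets of $(N_j\cap J)\setminus\{r_j\}$, the function $\xi$ and
its $r$-derivatives are bounded for $\tau\ge1$.

\subsection{An approximate solution between the end nodes}
Let $\zeta(y)$ be a smooth cutoff that equals one for $|y|\le\eta/2$ and is
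supported in $|y|<\eta$. Put $Y=-\zeta r\xi^2/(2a\tau^2)$ on
$(N_0\cup N_n)\cap J$, and $Y=0$ on the rest of $J$. Let
$\chi(r)=(r-r_0)(r_n-r)$. For a parameter $\Lambda\in\R$, define on $J$
\[
 Z^0=\frac{w}{3\tau^{2/3}}+\frac{3r}{2\tau}+Y,\qquad
 \wt Z=Z^0-\frac{\Lambda\chi}\tau,\qquad \wt P=Q+r\wt Z.
\]
The proof below shows that $\wt P>0$ for large $\tau$. For each such $\tau$,
let $\wt W$ solve the linear Dirichlet problem
\[
 \wt W_{rr}=\cB(r,\wt Z)\ \text{ on }J,\qquad
 \wt W(\tau,r_j)=r_j\log\tau\quad(j=0,n).
\]

\begin{lemma}[Residual estimate]\label{lem:residual}
Let $\cR=\wt W_\tau-Z^0$. There is $C_0$, independent of $\Lambda$, such that
for $\tau\ge\tau_1(\Lambda)$,
\[
 |\cR|\le C_0\bigl(\chi/\tau+\tau^{-7/6}\bigr),\qquad
 |\cR_r|\le C_0\tau^{-2/3}\qquad\text{on }J.
\]
On compact subsets of $J$ without nodes,
$\wt W=w\tau^{1/3}+\frac32r\log\tau+O_\Lambda(1)$.
\end{lemma}
\begin{proof}
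Take $\tau_1$ so large that $(1+|\Lambda|)\tau_1^{-1/3}$ is small. Constants
below do not depend on $\Lambda$ unless indicated. The function $\cR$ vanishes
at $r_0$ and $r_n$, and by \eqref{eq:EL},
\begin{equation}\label{eq:measure}
 \cR_{rr}=\frac{\alpha\wt Z_\tau}{\wt P^2}-Y_{rr}
 +\frac1{3\tau^{2/3}}\sum_{j=1}^{n-1}\nu_j\delta_{r_j}.
\end{equation}
Thus $\cR(\tau,r)$ is the integral of this measure against
\[
 \Gamma(r,\rho)=-\frac{(r\wedge\rho-r_0)(r_n-r\vee\rho)}{r_n-r_0}.
\]
We have $|\Gamma|\le C\min\{\chi(r),\chi(\rho)\}$ and $|\Gamma_r|\le1$. If
$\rho\in N_j$ with $0<j<n$, then also $|\Gamma_\rho|\le C\chi(r)$. We split
the measure into three parts.

\emph{End nodes.} On the part of $J$ where $|y|\le\eta/2$,
\[
 \wt Z-Z^*=O(\tau^{-2/3}|y|),\qquad
 \wt Z_\tau-Z^*_\tau=O(\tau^{-5/3}|y|),\qquad Y_{rr}=Z^*_{rr}.
\]
By \eqref{eq:edge}, $\wt P/P^*=1+O(\tau^{-1/6})$. By \eqref{eq:exact}, the
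density in \eqref{eq:measure} is bounded in absolute value by
\[
 \frac{C\tau^{-5/3}|y|}{(y^2+\tau^{-1})^2}
 +\frac{C\tau^{-2}\tau^{-2/3}|y|}{(y^2+\tau^{-1})^3}
 \le\frac{C\tau^{-5/3}|y|}{(y^2+\tau^{-1})^2}.
\]
Its mass is $O(\tau^{-2/3})$. Since $|\Gamma|\le C|y|$, its contribution to
$\cR$ is $O(\tau^{-7/6})$.

\emph{Interior nodes.} Let $0<j<n$, $Z_j(\tau)=\wt Z(\tau,r_j)$ and
$P_j=\mu y^2+r_jZ_j$. On $N_j$,
\begin{equation}\label{eq:freeze}
 \begin{gathered}
 \wt P\asymp P_j\asymp y^2+\tau^{-2/3},\qquad
 \wt P-P_j=O(\tau^{-2/3}|y|),\\
 Z_j'=O(\tau^{-5/3}),\qquad \wt Z_\tau-Z_j'=O(\tau^{-5/3}|y|).
 \end{gathered}
\end{equation}
So this part of the measure has total variation $O(\tau^{-2/3})$. Replacing
its density by $\alpha Z_j'/P_j^2$, and $\Gamma(r,\rho)$ by $\Gamma(r,r_j)$,
changes its contribution by at most
\[
 C\chi(r)\int_\R\frac{\tau^{-5/3}|y|\,dy}{(y^2+\tau^{-2/3})^2}
 \le\frac{C\chi(r)}\tau.
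\]
Write $Z_j=\frac13w(r_j)\tau^{-2/3}(1+b_j\tau^{-1/3})$, where the constant
$b_j$ depends on $\Lambda$. Since $\alpha=\mu r_j^2$ on $N_j$, the definition
of $\nu_j$ gives
\[
 M_j(\tau):=\frac\alpha{r_j}\int_\R\frac{dy}{P_j}
 =\frac{\pi\mu r_j}{\sqrt{\mu r_jZ_j}}
 =\nu_j\tau^{1/3}(1+b_j\tau^{-1/3})^{-1/2}.
\]
The second term in the expansion of $M_j$ is constant in time. Therefore
\[
 \int_{N_j}\frac{\alpha Z_j'}{P_j^2}\,dy=-M_j'+O(\tau^{-5/3})
 =-\frac{\nu_j}{3\tau^{2/3}}+O_\Lambda(\tau^{-4/3}).
\]
The main term cancels the point mass in \eqref{eq:measure}. After increasing
$\tau_1(\Lambda)$, the error is at most $\tau^{-7/6}$.

\emph{The remainder of $J$.} Here $\wt P\asymp1$, and the density is
$O(\tau^{-5/3})$. The two pointwise bounds follow.

For the last assertion, note that $Y=O(\tau^{-2})$ on the compact sets in
question. It suffices to show that $\int_{\tau_1}^\tau\cR\,dt$ is bounded, and
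only the interior nodes need attention. On $N_j$ the density is
$\partial_\tau(-\alpha/(\rho\wt P))$. Up to a bounded term, the time integral
of its contribution, including the point mass, is
\begin{equation}\label{eq:integrated}
 \nu_j\tau^{1/3}\Gamma(r,r_j)
 -\int_{N_j}\frac{\alpha\Gamma(r,\rho)}{\rho\,\wt P(\tau,\rho)}\,d\rho.
\end{equation}
By \eqref{eq:freeze}, $\int_{N_j}|1/\wt P-1/P_j|\,d\rho=O(1)$. Since $r$ stays
away from $r_j$,
\[
 \Gamma(r,\rho)/\rho=\Gamma(r,r_j)/r_j+g(r)y+O(y^2),\qquad y=\rho-r_j,
\]
for some $g(r)$. The linear term integrates to zero against the even function
$1/P_j$, and the quadratic term contributes $O(1)$. So \eqref{eq:integrated}
equals $\Gamma(r,r_j)(\nu_j\tau^{1/3}-M_j)+O(1)$, which is bounded.
\end{proof}

\subsection{Extension and comparison}
Fix a sign $\pm$ and take $\Lambda=\pm C_0$. On $J$ we have
$\wt W_\tau-\wt Z=\cR+\Lambda\chi/\tau$. Lemma~\ref{lem:residual} gives
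\begin{equation}\label{eq:barrier}
 \wt W_{rr}=\cB(r,\wt Z),\qquad \pm(\wt W_\tau-\wt Z)\ge-C\tau^{-7/6}.
\end{equation}
We extend these two properties to $J^+$.

Let $j\in\{0,n\}$. By \eqref{eq:exact}, there is a function $W^*$ on $N_j$
with
\[
 W^*_\tau=Z^*,\qquad W^*_{rr}=\cB(r,Z^*),\qquad W^*(\tau,r_j)=r_j\log\tau.
\]
Let $h(\tau)=(\wt W_r-W^*_r)(\tau,r_j)$, computed from inside $J$. Then
$h'=(\cR_r+\frac13\tau^{-2/3}w')(\tau,r_j)=O(\tau^{-2/3})$, so
$h=O(\tau^{1/3})$. On $N_j\setminus J$ put
\[
 \wt W=W^*+\psi\pm\varepsilon\tau y^4,\qquad
 \psi=h(\tau)\,y\,e^{-|y|\sqrt\tau}.
\]
The extended function is $C^1$ in $r$. Direct differentiation gives
$\psi_\tau=O(\tau^{-7/6})$ and $\psi_{rr}=O(\tau^{5/6})$. Define $\wt Z$ and
$\wt P=Q+r\wt Z$ on $N_j\setminus J$ by the first equation in
\eqref{eq:barrier}, that is, by
\[
 \frac1{\wt P}=\frac1{P^*}
 -\frac r\alpha\bigl(\psi_{rr}\pm12\varepsilon\tau y^2\bigr).
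\]
For small $\varepsilon>0$ and large $\tau$, \eqref{eq:edge} gives
$\wt P\asymp1/\tau$ and $|\wt Z-Z^*|\le C(\tau^{-7/6}+\varepsilon y^2/\tau)$.
Hence
\[
 \pm(\wt W_\tau-\wt Z)\ge\varepsilon y^4-C\varepsilon y^2/\tau-C\tau^{-7/6}
 \ge-C'\tau^{-7/6}.
\]
So \eqref{eq:barrier} holds on $J^+$ for $\tau\ge\tau_1$, after increasing
$\tau_1$.

Let $U=\pm(W-\wt W)$. By \eqref{eq:W} and \eqref{eq:barrier},
\[
 U_\tau-\frac{P\wt P}\alpha U_{rr}=\pm(\wt Z-\wt W_\tau)\le C\tau^{-7/6}
 \quad\text{a.e.}
\]
At the two ends of $J^+$ we have $Q_\infty=0$. There
Proposition~\ref{prop:limit} gives $W_\tau-W^*_\tau=(P-P^*)/r\to0$, and so
$U=-\varepsilon\eta^4\tau+o(\tau)$. Thus $U$ is bounded above on the parabolic
boundary of $[\tau_1,\infty)\times J^+$. Since $\tau^{-7/6}$ is integrable,
(L3) shows that $U$ is bounded above. The two signs, together with the last
assertion of Lemma~\ref{lem:residual}, prove \eqref{eq:expansion}. \qed

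\section{Entire solutions and removal of the shape condition}
\label{app:general}
In this appendix a solution is a continuous weak solution of \eqref{eq:p}.

\subsection{Compactness and rigidity}
\begin{lemma}[Compactness]\label{lem:compact}
A locally bounded family of solutions is precompact in $C^1_{\rm loc}$. Where
$p_x>0$, the ratio $R=p/p_x$ is locally Lipschitz in $x$ and satisfies
\eqref{eq:Rx}.
\end{lemma}
\begin{proof}
Zero is a solution, so (L1) bounds $p_x$ in $L^2_{\rm loc}$. Applying (L1) to
spatial difference quotients bounds $p_x$ in a local H\"older norm. Locally
there is thus a function $u\in C^{1,2}$ with $u_x=p$ and $u_\tau=\cF(p,p_x)$.
Its time difference quotients are bounded and solve equations of the type in
(L2). Hence $p_\tau$ is bounded in a local H\"older norm too.

The function $q=p_x$ is a Lipschitz function of $p$ and $\cF(p,q)$, and both
are $C^1$ in $x$. So $q$ is locally Lipschitz in $x$. Differentiating
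$\cF(p,q)=qf(R)$ and $p=qR$ gives $p_\tau=q_xf-q\beta R_x$ and
$q=q_xR+qR_x$. Eliminating $q_x$ yields \eqref{eq:Rx}.
\end{proof}

The next proof follows the sliding method of \cite{BH}.

\begin{lemma}[Rigidity]\label{lem:liouville}
Let $p$ be a solution on $\R^2$ that is nondecreasing in $x$.
\begin{enumerate}
\item[(a)] If $\Psi(\tau,x)\le p(\tau,x)\le\Psi(\tau,x+L)$ for a wave $\Psi$
and some $L$, then $p$ is a wave with the same parameters. Its ratio has the
same limits at $\pm\infty$ as that of $\Psi$.
\item[(b)] If $|p|\asymp1$, then $p$ is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $\Psi=e^{-\mu\tau}\phi(x-c\tau)$ and
$u(\tau,x)=e^{\mu\tau}p(\tau,x+c\tau)$, so that $\phi\le u\le\phi(\cdot+L)$.
Since $|\phi|\le C\phi'$, the equation for $\phi$ gives $|\phi''|\le C\phi'$.
Fix $h\in\R$. Let $\delta\in[0,L]$ be the least number such that
\[
 u(\tau+h,x)\le u(\tau,x+\delta)\quad\text{on }\R^2.
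\]
Suppose $\delta>0$, and choose points $(\tau_n,x_n)$ where the inequality
fails with $\delta-1/n$ in place of $\delta$. Translate these points to the
origin and divide by $\phi'(x_n)$. Lemma~\ref{lem:compact} gives subsequential
limits with $\hat\phi\le\hat u\le\hat\phi(\cdot+L)$ and $\hat\phi'>0$.

The function $\hat u(\tau,x+\delta)-\hat u(\tau+h,x)$ is nonnegative and
vanishes at the origin. Up to the change of variables above, it is a
difference of two solutions. By Harnack's inequality it vanishes for
$\tau\le0$. For $\tau\le-N|h|$ we then have
\[
 \hat\phi(N\delta)\le\hat u(\tau,N\delta)=\hat u(\tau+Nh,0)\le\hat\phi(L),
\]
which is false for a large integer $N$. So $\delta=0$ for every $h$, and $u$
depends only on $x$.

The function $u$ is not constant, so Harnack's inequality for difference
quotients gives $u'>0$. The ratios $u/u'$ and $\phi/\phi'$ solve the same
autonomous equation and are monotone. A finite limit of either is a root of
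$\mu r^2+cr+f(r)$, and hence is nonzero. Let $r_\pm$ be the limits of
$\phi/\phi'$. Then $x^{-1}\log|\phi(x)|\to1/r_\pm$ as $x\to\pm\infty$. The
same holds for $u$, because $\phi\le u\le\phi(\cdot+L)$. Hence
$u/u'\to r_\pm$.

(b) Fix $h\in\R$ and let $\delta=\sup p(\tau,x+h)/p(\tau,x)$. The same
compactness argument gives a solution with $|\hat p|\asymp1$ and
$\hat p(\tau,x+h)=\delta\hat p(\tau,x)$ for $\tau\le0$. This forces
$\delta=1$. As $h$ is arbitrary, $p_x=0$, and then $p_\tau=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:waves}}
\emph{Step 1: ordered costs on both sides.}
By translation, assume $G'(0)=0$. Let $b=M/m$. Choose a smooth convex function
$g$ with $g(x)=M(x+b)$ for $x\ge-b$ and $g'=m$ for $x\le-b-1$. Then
$g(x)\ge\max\{mx,Mx\}$. The product $gg''$ is nonpositive with compact
support, so $1\le(g/g')'\le C$. Hence the costs with derivatives
$(G^1)'(x)=-g(-x)$ and $(G^2)'(x)=g(x)$ are ordered, and
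$(G^1)'\le G'\le(G^2)'$. By (L1),
\[
 p^1\le p\le p^2.
\]
By \eqref{eq:centre}, $L=1+\sup_\tau|z^1-z^2|$ is finite, and $p^1\asymp p^2$
on the curves $x=z^1(\tau)\pm L$. The same holds at $\tau=0$ outside these
curves. For a large $C_1>1$, consider $(p^2-C_1p^1)^+$ to the right of the
right curve and $(p^2-p^1/C_1)^+$ to the left of the left curve. Each vanishes
initially and near its curve. Extended by zero, each is a subsolution as in
(L1), and so vanishes identically. Thus
\begin{equation}\label{eq:comparable}
 C_1^{-1}\le p/p^1\le C_1\quad\text{for }|x-z^1(\tau)|\ge L,
\end{equation}
which is (a). With \eqref{eq:centre} between the curves, we also get
$|p|\le C(|p^1|+p^1_x)$ everywhere.

\emph{Step 2: limits of $p^1$.}
Translate and normalize $p^1$ as in (b). By \eqref{eq:loglip}, the logarithm
of $|p^1|+p^1_x$ is uniformly Lipschitz in $x$, and
\begin{equation}\label{eq:cone}
 p^1(\tau,x-C|h|)\le p^1(\tau+h,x)\le p^1(\tau,x+C|h|).
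\end{equation}
So the normalized functions are locally bounded. By Lemma~\ref{lem:compact}, a
subsequence converges in $C^1_{\rm loc}$ to a solution $\Psi$ with
$|\Psi|+\Psi_x=1$ at the origin. If $\Psi_x$ vanishes at one point, then
\eqref{eq:loglip} and \eqref{eq:cone} show that $\Psi$ is constant. This
happens exactly when $r=\pm\infty$.

Let $r$ be finite, and put $\bar R=\Psi/\Psi_x$. By \eqref{eq:rep},
Proposition~\ref{prop:limit} and \eqref{eq:Rx},
\[
 \Psi_\tau=-E_\infty(\bar R)\Psi_x,\qquad
 \alpha(\bar R)\bar R_x=Q_\infty(\bar R).
\]
At each time, $\bar R$ is therefore either a constant zero of $Q_\infty$ or an
increasing bijection onto a component of $\{Q_\infty>0\}$.

Fix a component, contained in $J(c)$. The times at which it is the range of
$\bar R$ form an open set. On an interval of such times,
$\Psi_\tau=-c\Psi_x-\mu(c)\Psi$, so $\bar R$ moves by translation. The finite
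endpoints of the interval then belong to the set as well. Hence the set is
empty or equal to $\R$.

If it is empty for every component, then $\bar R$ depends only on time. So
does $\partial_\tau\log|\Psi|$. Therefore $1/\bar R=\partial_x\log|\Psi|$ is
constant, and $\bar R\equiv r$. In both cases $\Psi$ is a wave of the kind
described in (b).

\emph{Step 3: limits of $p$.}
By Step 1 and Lemma~\ref{lem:compact}, the normalized translates of $p$
converge along a further subsequence to a solution $\bar p\ge\Psi$. By
\eqref{eq:comparable}, $C_1^{-1}\le\bar p/\Psi\le C_1$ at every point
$(\tau,x')$ such that $\Psi(\tau,\cdot)$ has no zero in $[x'-L,x'+L]$. If
$\Psi$ is constant, Lemma~\ref{lem:liouville}(b) finishes the proof.

Otherwise $\Psi(\tau,\cdot)$ has at most one zero, so every interval
$[x,x+3L]$ contains such a point $x'$. Put $L'=\sup|\bar R|\log C_1$. Since
$|\Psi|\le\Psi_x\sup|\bar R|$,
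\[
 \bar p(\tau,x)\le\bar p(\tau,x')
 \le\max\{C_1\Psi,\Psi/C_1\}(\tau,x')
 \le\Psi(\tau,x'+L')\le\Psi(\tau,x+3L+L').
\]
Lemma~\ref{lem:liouville}(a) now gives (b). \qed

\end{document}
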